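\documentclass[reqno]{amsart}

\usepackage{enumerate}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\NF}{\mathsf{N}_{\mathsf{F}}}
\newcommand{\ds}{\,\mathsf{d}s}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Convergence of an Adaptive Newton Method]
{A Short Convergence Proof for an Adaptive Newton Method
Based on the Length of the Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convergence theorem of Amrein and Wihler for their adaptive Newton method
in Banach spaces is given a shorter proof. Its main hypothesis is read as a
bound on the length of the updates, under which the linearization error is at
most a fixed fraction of the predicted decrease of the residual. Damped and
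full steps are then covered by one inequality. The case distinction, the
auxiliary parameter, and one of the smallness conditions of the original
argument are not needed, and nothing is lost in the rate.
\end{abstract}

\keywords{Damped Newton methods, adaptive step size control, global convergence.}
\subjclass[2020]{65J15, 49M15, 58C15}

\maketitle

\section{Introduction}

Consider a continuous map $\F:\Omega\to Y$ from an open subset $\Omega$ of a
Banach space $X$ to a Banach space $Y$. Wherever its Fr\'echet derivative
exists and is invertible, put $\NF(x)=-\F'(x)^{-1}\F(x)$. A damped Newton
method for the equation $\F(x)=0$ has the form
\begin{equation}\label{eq:newton}
x_{n+1}=x_n+h_n,\qquad h_n=t_n\NF(x_n),\qquad n\ge0,
\end{equation}
with \emph{step sizes} $t_n\in(0,1]$ and \emph{updates} $h_n\in X$.

Amrein and Wihler~\cite{AW14} derived an explicit rule for $t_n$, designed to
keep the iterates near the flow of $\dot x=\NF(x)$. They showed
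in~\cite[Theorem~2.4]{AW14} that, under suitable conditions, it drives the
residual to zero. The rule reappears in~\cite{AW15}, where convergence is
quoted from~\cite{AW14}, and it provides the initial step size
in~\cite{A18,AMW16}. We are not aware of a second proof of that theorem.

The usual tool for results of this kind is Taylor's formula for the residual,
whose quadratic remainder has to be absorbed by the linear term; see Bank and
Rose~\cite{BR81}, the monograph of Deuflhard~\cite{D04}, which is the model
for~\cite{AW14}, or the recent article~\cite{BBP25}. Closest to our
presentation is the work of Polyak and Tremba~\cite{PT20} on other damping
rules. For a small constant step size they bound the remainder by a fixed
fraction of the linear term, and one of their variable rules has updates of
bounded length. Newton updates of prescribed length occur already in Hirsch
and Smale~\cite{HS79}.

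The purpose of this note is to simplify the proof
of~\cite[Theorem~2.4]{AW14}. Neither the Taylor estimate, which we share
with~\cite{AW14} and derive below, nor the idea of absorbing its remainder is
new. Our contribution is the observation that the main hypothesis of the
theorem bounds the \emph{length} $\norm{h_n}_X$ by exactly the amount needed
for the absorption. This replaces the part of the original proof that follows
the Taylor estimate, in which the \emph{step size} $t_n$ is shown, case by
case, to exceed a critical value by a uniform margin.

\section{The Adaptive Newton Method}

In this section we recall the scheme, and then state and prove the theorem.

\subsection{The Step Size Rule}

We use the convention $1/0=\infty$, so that the following procedure
from~\cite{AW14} becomes stationary if it hits a zero of $\F$.

\begin{algorithm}\label{alg}
Choose $x_0\in\Omega$ and a tolerance $\tau>0$. For $n=0,1,2,\ldots$, perform
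the step~\eqref{eq:newton} with
\begin{equation}\label{eq:rule}
t_n=\min\left(\sqrt{\frac{2\tau}{\norm{\NF(x_n)}_X}},\,1\right).
\end{equation}
\end{algorithm}

\subsection{The Convergence Result}

The hypotheses on the iterates are those of~\cite{AW14}, with positive
constants $\hat K$ and $\tilde K$:
\begin{enumerate}[(A)]
\item Every $x_n$ lies in $\Omega$, and $\F'(x_n)$ exists and is invertible.
\item $\norm{\F'(x_n)^{-1}}_{Y\to X}\le\hat K$ for every $n$.
\item All segments $[x_n,x_{n+1}]$ lie in a compact set $M\subset\Omega$ on
which $\F'$ exists and is Lipschitz continuous with constant $\tilde K$.
\end{enumerate}

\begin{theorem}\label{thm}
Let the sequence generated by Algorithm~\ref{alg} satisfy {\rm(A)--(C)}, and
let
\begin{equation}\label{eq:tau}
0<\tau<\frac{2}{\hat K^2\tilde K^2}\,\inf_{n\ge0}\norm{\NF(x_n)}_X^{-1}.
\end{equation}
Then $\norm{\F(x_n)}_Y\to0$, at least geometrically, as $n\to\infty$.
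\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains~\cite[Theorem~2.4]{AW14}. There it is assumed, in
addition, that (A)--(C) hold for all tolerances up to some $\tau_0>\tau$, and
that $\tau<K^{-1}$, where $K=\hat K\tilde K$. Dropping the last condition
matters more for the proof than for the statement: if $\tau\ge K^{-1}$,
then~\eqref{eq:tau} forces $t_n=1$ for all $n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $r_n=\norm{\F(x_n)}_Y$ and $L=\sup_n\norm{\NF(x_n)}_X$.
Condition~\eqref{eq:tau} says that
\[
\theta:=\tfrac12\hat K\tilde K\sqrt{2\tau L}<1 .
\]
By~\eqref{eq:rule} and by (B), respectively, the update $h_n=t_n\NF(x_n)$
satisfies
\begin{equation}\label{eq:length}
\norm{h_n}_X\le\sqrt{2\tau L}
\qquad\text{and}\qquad
\norm{h_n}_X\le\hat K t_nr_n .
\end{equation}
Since $\F'(x_n)h_n=-t_n\F(x_n)$, the fundamental theorem of calculus gives
\[
\F(x_{n+1})=(1-t_n)\F(x_n)+\int_0^1\bigl(\F'(x_n+sh_n)-\F'(x_n)\bigr)h_n\ds .
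\]
Using first (C), and then the product of the two bounds~\eqref{eq:length}, we
obtain
\begin{equation}\label{eq:descent}
r_{n+1}\le(1-t_n)r_n+\tfrac12\tilde K\norm{h_n}_X^2
\le\bigl(1-(1-\theta)t_n\bigr)r_n .
\end{equation}
As $L<\infty$, the rule~\eqref{eq:rule} yields $\inf_nt_n>0$. Hence $r_n\to0$
geometrically.
\end{proof}

\begin{remark}
The proof departs from the one in~\cite{AW14} at the second inequality
in~\eqref{eq:descent}. The remainder $\frac12\tilde K\norm{h_n}_X^2$ contains
the factor $t_n$ twice. In~\cite{AW14} the step size rule is used to eliminate
both factors, which leaves a loss $K\tau r_n$ to be weighed against the gain
$t_nr_n$. One must then prove that $t_n$ exceeds $K\tau$ uniformly. This takes
the condition $\tau<K^{-1}$ for full steps, condition~\eqref{eq:tau} for
damped steps, and a parameter $\epsilon$ for the margin. Above, one factor
$t_n$ is kept, so the loss is at most $\theta$ times the gain whatever the
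value of $t_n$. No comparison remains to be made, and any positive lower bound
on the step sizes will do.
\end{remark}

\section{Applications}

The proof is complete at this point. We add some by-products
of~\eqref{eq:length} and~\eqref{eq:descent}, keeping the notation, and test
these estimates on an example.

\subsection{Rate and Error Bound}

Assume the hypotheses of Theorem~\ref{thm}, and let $\F(x_0)\ne0$, so that
$\theta>0$. Then $\inf_nt_n=\min(K\tau/\theta,1)$, and~\eqref{eq:descent}
gives the contraction factor
\[
\max\bigl(1-K\tau(\theta^{-1}-1),\,\theta\bigr).
\]
The factor in~\cite{AW14} is $\max(1-K\tau\epsilon,(1+\epsilon)^{-1})$, with
$\epsilon>0$ subject to restrictions that include $1+\epsilon\le\theta^{-1}$.
Ours is therefore never larger.

Moreover, \eqref{eq:length} and~\eqref{eq:descent} imply
$(1-\theta)\norm{h_n}_X\le\hat K(r_n-r_{n+1})$. Summing over $n$ shows that
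the iterates form a Cauchy sequence. Its limit $x_\infty\in M$ is a zero of
$\F$ by continuity, and
\[
\norm{x_\infty-x_n}_X\le\frac{\hat K}{1-\theta}\norm{\F(x_n)}_Y,
\qquad n\ge0 .
\]

\subsection{Less Regular Operators}

Our argument does not rely on the square root in~\eqref{eq:rule} cancelling
the square in the remainder. Indeed, replace the Lipschitz condition in (C) by
$\norm{\F'(x)-\F'(y)}_{X\to Y}\le\omega(\norm{x-y}_X)$ for $x,y\in M$, where
$\omega$ is continuous and nondecreasing with $\omega(0)=0$. By (B) and the
compactness of $M$, we still have $L<\infty$. By~\eqref{eq:length}, the
integral in the proof has norm at most $\theta_\omega t_nr_n$, where
\[
\theta_\omega=\hat K\int_0^1\omega\bigl(s\sqrt{2\tau L}\bigr)\ds .
\]
Thus $r_{n+1}\le(1-(1-\theta_\omega)t_n)r_n$, and the residuals tend to zero
geometrically whenever $\theta_\omega<1$.

\subsection{A Scalar Example}

The strict inequality in~\eqref{eq:tau} cannot be relaxed in
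Theorem~\ref{thm}.

\begin{example}
Let $X=Y=\Omega=\R$, $\F(x)=x^2+7$, $x_0=1$, and $\tau=\frac12$. From
$\NF(\pm1)=\mp4$ we get $t_n=\frac12$ and $x_n=(-1)^n$, so that $r_n=8$ for
all $n$. For this tolerance, (A)--(C) hold with $\hat K=\frac12$,
$\tilde K=2$, and $M=[-1,1]$. Since $L=4$, we have $\theta=1$, that is, $\tau$
equals the upper bound in~\eqref{eq:tau}. All four inequalities
in~\eqref{eq:length} and~\eqref{eq:descent} are equalities here.
\end{example}

\section{Conclusions}

The tolerance condition of Amrein and Wihler keeps the length of the Newton
updates uniformly below $2/(\hat K\tilde K)$. Once it is read in this way,
their theorem follows by inserting two immediate bounds on that length into
Taylor's formula. The argument needs fewer hypotheses than the original one,
retains its rate, and extends to derivatives that are not Lipschitz
continuous. As in~\cite{AW14}, conditions (A)--(C) concern the iterates
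themselves and have to be verified separately for a given problem.

\begin{thebibliography}{9}

\bibitem{A18}
M.~Amrein, \emph{Adaptive Newton-type schemes based on projections},
arXiv:1809.04337.

\bibitem{AMW16}
M.~Amrein, J.~M. Melenk, and T.~P. Wihler, \emph{An $hp$-adaptive
Newton-Galerkin finite element procedure for semilinear boundary value
problems}, arXiv:1602.05354.

\bibitem{AW14}
M.~Amrein and T.~P. Wihler, \emph{An adaptive Newton-method based on a
dynamical systems approach}, Commun. Nonlinear Sci. Numer. Simul. \textbf{19}
(2014), no.~9, 2958--2973; arXiv:1607.01280.

\bibitem{AW15}
M.~Amrein and T.~P. Wihler, \emph{Fully adaptive Newton-Galerkin methods for
semilinear elliptic partial differential equations}, SIAM J. Sci. Comput.
\textbf{37} (2015), A1637--A1657; arXiv:1408.5221.

\bibitem{BR81}
R.~E. Bank and D.~J. Rose, \emph{Global approximate Newton methods}, Numer.
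Math. \textbf{37} (1981), 279--295.

\bibitem{BBP25}
P.~Bringmann, M.~Brunner, and D.~Praetorius, \emph{Newton's method in adaptive
iteratively linearized FEM}, arXiv:2512.19357.

\bibitem{D04}
P.~Deuflhard, \emph{Newton Methods for Nonlinear Problems: Affine Invariance
and Adaptive Algorithms}, Springer Series in Computational Mathematics,
vol.~35, Springer, Berlin, 2004.

\bibitem{HS79}
M.~W. Hirsch and S.~Smale, \emph{On algorithms for solving $f(x)=0$}, Comm.
Pure Appl. Math. \textbf{32} (1979), 281--312.

\bibitem{PT20}
B.~Polyak and A.~Tremba, \emph{New versions of Newton method: step-size
choice, convergence domain and under-determined equations}, Optim. Methods
Softw. \textbf{35} (2020), 1272--1303; arXiv:1703.07810. We refer to the arXiv
version entitled \emph{Solving underdetermined nonlinear equations by
Newton-like method}.

\end{thebibliography}

\end{document}
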